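# Semidefinite Formulations of Gadget Cuts: An Exponential Bound for Horn Clauses and a Boolean Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Vu derive cutting planes from *gadgets*: integral valid inequalities whose tight solutions obey one or more known logical constraints. If some gadgets have contradictory constraints, their slacks sum to at least one. We study the worst-case size of a linear or semidefinite relaxation that implies all of these cuts. For gadgets carrying a single Horn clause, we show that semidefinite size $2^{n^{\Omega(1)}}$ is needed, even if the "one" is weakened to $2^{-n^{c}}$ for a small constant $c>0$. For any fixed finite Boolean constraint language, the size is polynomial, $n^{\Theta(\log n)}$ or $2^{n^{\Omega(1)}}$, with the same three cases for linear and semidefinite programs. Over any finite domain, polynomial size is possible exactly when minimal contradictions have bounded size. All of the bounds are unconditional.

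**Keywords:** cutting planes; gadgets; extended formulations; semidefinite programming; Horn clauses

## 1 Introduction

When a family of cutting planes resists exact separation, one can look for a tractable relaxation that implies the whole family. An NP-hardness proof for the original separation problem does not exclude this possibility (see the discussion in [8]).

Letchford and Vu [22] introduced a very general family of cuts. A *gadget* is an integral valid inequality whose tight solutions satisfy known logical constraints. Every contradictory set of gadgets yields a cut. They separated one subfamily in polynomial time, and asked about gadgets that impose richer structure.

This paper determines which kinds of gadget cuts can be implied by a small linear program (LP) or semidefinite program (SDP). The program may use arbitrary extra variables, and may imply other valid inequalities too. We fix a finite language of permitted constraints, allow a gadget to carry several of them, and write $n$ for the total number of constraints. Our main results, all concerning the worst case, are these.

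- **Horn gadgets (Theorem 1).** Horn contradictions are found by unit propagation. Nevertheless, their cuts need SDPs of size $2^{n^{\Omega(1)}}$. This holds with one clause per gadget, and even if only a fraction $2^{-n^c}$ of each cut must be recovered.
- **Polynomial size (Theorem 4).** Over any finite domain, polynomial-size SDPs exist only if minimal contradictions have bounded size, in which case the cuts can simply be listed. Every other language needs size $n^{\Omega(\log n)}$.
- **A trichotomy (Theorem 5).** For Boolean languages, the required size is polynomial, $n^{\Theta(\log n)}$ or $2^{n^{\Omega(1)}}$. Passing from LPs to SDPs never changes the case.

These results concern the size of formulations. They do not rule out separation algorithms of other kinds.

Section 2 reviews earlier work. Section 3 turns small relaxations into low-degree sums of squares. Section 4 applies this to three kinds of gadgets and to the stable set problem. Section 5 gives the classification, and Section 6 concludes.

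We write $[q]=\{1,\dots,q\}$ and $s(R')=\sum_{r\in R'}s_r$. The indicator of a statement $E$ is $\mathbf 1[E]$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and "psd" means real symmetric positive semidefinite. Polynomials may be vector-valued, so that $\|p\|^2$ is a sum of squares.

## 2 Literature Review

We cover gadgets in Subsection 2.1, extended formulations in Subsection 2.2, sums of squares in Subsection 2.3, and constraint languages in Subsection 2.4.

### 2.1 Gadgets

A *root* of a valid inequality is a feasible solution satisfying it at equality. In [22], each gadget comes with clauses, over some *properties* of solutions, that hold at all of its roots. If the clauses of several gadgets are jointly unsatisfiable, their slacks sum to at least one [22, Lemma 1].

When the clauses say that two variables agree or differ, the contradictions are odd cycles. The resulting *odd gadget cycle* inequalities extend a scheme of Caprara and Fischetti [5] and can be separated efficiently. They can be strengthened by counting a repeated gadget only once. Letchford and Vu suspected that separation then becomes NP-hard.

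### 2.2 Extended formulations

A convex set has a *semidefinite formulation of size $N$* if it is a projection of the solution set of some linear equations and one $N\times N$ linear matrix inequality. A *linear formulation* uses $N$ linear inequalities instead, and is a special case.

**Fact 1** (see [10, 13]). *Let $Q$ have a semidefinite formulation of size $N$. Given points $s^y\in Q$ and affine functions $\ell_x$ that are non-negative on $Q$, there are psd matrices $A_x,B_y$ of order at most $N+1$ with $\ell_x(s^y)=\operatorname{tr}(A_xB_y)$.*

Hrubeš [15] connected extended formulations with monotone Boolean formulas. We use the version due to Fiorini, Huynh and Weltge.

**Fact 2** [9, Theorem 4]. *If $S\subseteq\{0,1\}^R$ is defined by a monotone formula with $\ell$ leaves, then some polytope containing $S$, with a linear formulation of size at most $2\ell|R|$, satisfies every inequality $s(R')\ge1$ that is valid for $S$.*

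Hrubeš [16] showed that small monotone *circuits* give small LPs if the right-hand side is lowered to a sufficiently small $\varepsilon>0$. Cavalar and Oliveira [6] classified the monotone depth of Boolean constraint problems. Depth lower bounds do not in general imply lower bounds on formulations, as bipartite matching shows. Göös, Jain and Watson [12] obtained exponential LP bounds from parity contradictions.

### 2.3 Sums of squares

*Lifting* converts degree lower bounds into size lower bounds. Lee, Raghavendra and Steurer [21] introduced it for SDPs, obtaining quasi-polynomial bounds for approximating constraint problems. Kothari, Meka and Raghavendra [18] obtained weakly exponential bounds for LPs. We prove the semidefinite version that we need in Lemma 1. The recent preprint [25] also reports exponential bounds for approximate semidefinite formulations. We do not use it, but it may overlap with Lemma 1 and with our parity case, Theorem 3.

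**Fact 3** (Grigoriev [14]). *For every large $d$, there is an unsatisfiable system of $O(d)$ three-variable parity equations in $m$ variables, with $d\le m=O(d)$, and a linear functional $\tilde E$ on functions of degree at most $2d$ on $\{0,1\}^m$, with the following properties. We have $\tilde E[1]=1$, and $\tilde E[p^2]\ge0$ whenever $\deg p\le d$. The indicator that any given equation is violated has value $0$, and every Fourier character has value in $[-1,1]$.*

Göös *et al.* [11] showed that low-degree Sherali–Adams proofs need exponentially large coefficients to simulate resolution. Our Horn construction borrows their idea of repeatedly creating and merging hidden paths. The positivity argument in Subsection 4.1 is what makes it work for sums of squares.

### 2.4 Constraint languages

A *language* $\Gamma$ is a finite set of non-empty relations on a finite domain $D$. A *constraint* applies one of these relations to a tuple of variables. We call $\Gamma$ *bounded* if, for some $b$, every unsatisfiable set of constraints has an unsatisfiable subset of size at most $b$. This is also known as *finite duality*.

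**Fact 4** (Larose, Loten and Tardif [19]). *Let $g_0,\dots,g_\ell:D^2\to D$, with $\ell\ge1$, where $g_0$ depends only on its first argument and $g_\ell$ only on its second. Suppose that*
$$\big(g_{i_1}(a_1,b_1),\dots,g_{i_k}(a_k,b_k)\big)\in\rho$$
*for all $i\in[\ell]$, all $k$-ary $\rho\in\Gamma$, all $a,b\in\rho$ and all $i_1,\dots,i_k\in\{i-1,i\}$. Then $\Gamma$ is bounded.*

Call a Boolean language *implicative* if all of its relations are conjunctions of clauses from a single one of these lists:

- clauses with at most two literals;
- positive clauses, implications $x\to y$ and negative unit clauses;
- negative clauses, implications and positive unit clauses.

**Fact 5** (Post's lattice; see [2, 7]). *Suppose that a Boolean language is not implicative. Using conjunction, existential quantification, equality and constants, it can define the Horn relation $y\wedge z\to x$, or its dual $x\to y\vee z$, or both relations $x\oplus y\oplus z=0$ and $x\oplus y\oplus z=1$.*

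## 3 Gadgets, Relaxations and Sums of Squares

Subsection 3.1 sets up the problem, and Subsection 3.2 proves the lifting lemma. Subsection 3.3 uses it to build hard gadget systems.

### 3.1 Gadget systems

**Definition 1.** A *gadget system* over $\Gamma$ is a finite set $R$ of gadgets, each carrying a non-empty finite set of constraints on a common set of $D$-valued properties. Its *size* is the total number of constraints carried. A set $R'\subseteq R$ is a *contradiction* if its constraints are jointly unsatisfiable. We put
$$S=\big\{s\in\{0,1\}^R:\ \{r:s_r=0\}\text{ is not a contradiction}\big\}.$$

**Definition 2.** For $0<\varepsilon\le1$, an *$\varepsilon$-relaxation* is a convex set $Q\supseteq S$ on which $s(R')\ge\varepsilon$ holds for every contradiction $R'$.

Let $\mathrm{lp}_\Gamma(n)$ be the least $N$ such that every system over $\Gamma$ of size at most $n$ has a $1$-relaxation with a linear formulation of size at most $N$. Define $\mathrm{sdp}_\Gamma(n)$ likewise, so that $\mathrm{sdp}_\Gamma(n)\le\mathrm{lp}_\Gamma(n)$.

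These definitions capture the scheme of [22]. In any integer program with the given gadgets, the slack vector of a feasible solution lies in $S+\mathbb R^R_+$. Thus a $1$-relaxation $Q$ gives the valid condition "the slack vector lies in $Q+\mathbb R^R_+$", which implies all gadget cuts.

Conversely, consider the 0-1 program whose solutions consist of an assignment to the properties and a binary vector $s$, where $s_r=0$ forces the constraints of $r$. The inequalities $s_r\ge0$ are its gadgets. (In our constructions, each has a root.) Any relaxation of this program that implies the gadget cuts projects to a $1$-relaxation.

### 3.2 A lifting lemma

For $m\ge2$, put $q=2m^{10}$. Given a *selector* $x\in[q]^m$ and a *table* $y\in\{0,1\}^{m\times q}$, write $y[x]=(y_{1,x_1},\dots,y_{m,x_m})$.

**Lemma 1.** *Let $d\ge1$ and $f:\{0,1\}^m\to[0,\mu]$. Suppose that $f(y[x])=\operatorname{tr}(A_xB_y)$ for all $x,y$, with psd matrices of order $N\le m^{d/2}$. Then some polynomial $p$ of degree at most $d$ satisfies*
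$$\big|\,\|p(z)\|^2-f(z)\big|\le5\mu\,m^{-5d/4}\qquad(z\in\{0,1\}^m).$$

**Proof.** In this proof, we write bits as $\pm1$.

*Step 1: rescaling* (cf. [3]). Restrict all matrices to the span of the ranges of the $B_y$. Choose a matrix of maximum determinant in the convex hull of the $B_y$. After a congruence on the $B_y$, and the inverse one on the $A_x$, this matrix is $I$. Optimality gives $\operatorname{tr}(B_y-I)\le0$, so $\operatorname{tr}B_y\le N$. Since $I$ is a convex combination of the $B_y$, we also have $\|A_x\|\le\operatorname{tr}A_x\le\mu$.

*Step 2: a matrix inequality* (see [17]). For psd $X$ and $Y$,
$$\|(X-Y)^2\|\le\|X^2-Y^2\|.\tag{1}$$
Indeed, if $e$ is a unit eigenvector of $X-Y$ with eigenvalue $\theta$, then
$$|e^T(X^2-Y^2)e|=|\theta|\,e^T(X+Y)e\ge\theta^2.$$
Square this and sum over an orthonormal eigenbasis.

*Step 3: one coordinate.* Put $\lambda=m^2$ and $\varphi(\zeta)=(1,\zeta/\lambda)^T$ for $\zeta=\pm1$. Let $G_1,\dots,G_q$ be psd, with mean $\bar G$. Let $\eta\in\{\pm1\}^q$ be *balanced*, that is, have sum zero. Let $G_\zeta^\eta$ be the mean of those $G_a$ with $\eta_a=\zeta$, and let $K_\zeta$ be its psd square root. Define
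$$K=\tfrac12(K_++K_-),\qquad \Delta=\tfrac12(K_+-K_-),\qquad G'=(K\ \ \lambda\Delta)^T(K\ \ \lambda\Delta).$$
Then $G'$ is psd, of twice the order, and
$$(\varphi(\zeta)\otimes I)^TG'(\varphi(\zeta)\otimes I)=(K+\zeta\Delta)^2=G^\eta_\zeta.\tag{2}$$
Since $K^2+\Delta^2=\bar G$, inequality (1) gives
$$\|G'\|=\|K^2+\lambda^2\Delta^2\|\le\|\bar G\|+\frac{\lambda^2}{2}\Big\|\frac1q\sum_a\eta_aG_a\Big\|.\tag{3}$$
Now let $\eta$ be a uniformly random balanced vector. For $a\ne b$, we have $E[\eta_a\eta_b]<0$ and $\operatorname{tr}(G_aG_b)\ge0$. Hence
$$E\Big\|\frac1q\sum_a\eta_aG_a\Big\|^2\le\frac1{q^2}\sum_a\|G_a\|^2.\tag{4}$$

*Step 4: all coordinates.* Apply Step 3 to the index $x_1$ of $A_x$, using the same $\eta$ for every $(x_2,\dots,x_m)$. By (3), (4) and Minkowski's inequality, some $\eta$ multiplies the root mean square of the norms of the matrices by at most
$$1+\frac{\lambda^2}{2\sqrt q}\le1+\frac1{2m}.$$
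Take this $\eta$ as the first row of a table $y$. Repeat with the new matrices and the index $x_2$, and so on. We end with a table $y$ and a single psd matrix $G$, where $\|G\|\le2\mu$.

Write $\phi(z)=\varphi(z_m)\otimes\dots\otimes\varphi(z_1)$. By (2) and induction, $(\phi(z)\otimes I)^TG(\phi(z)\otimes I)$ is the mean of $A_x$ over all $x$ with $y[x]=z$. Therefore
$$f(z)=\|p^*(z)\|^2,\qquad\text{where }p^*(z)=G^{1/2}\big(\phi(z)\otimes B_y^{1/2}\big).$$

*Step 5: truncation.* The entries of $\phi(z)$ are $\lambda^{-|J|}\prod_{i\in J}z_i$ for $J\subseteq[m]$. Obtain $p$ from $p^*$ by setting the entries with $|J|>d$ to zero. Their squares sum to at most $\sum_{j>d}m^{-3j}\le m^{-3d}$. Thus
$$\|p^*(z)-p(z)\|^2\le2\mu N m^{-3d}\le2\mu\,m^{-5d/2}.$$
Since $\|p^*(z)\|\le\sqrt\mu$ and $2\sqrt2+2<5$, the result follows. $\square$

### 3.3 From formulas to gadget systems

By a *formula* $F$, we now mean an unsatisfiable list of $k$ conditions, each involving at most three of the Boolean variables $z_1,\dots,z_m$. Let $V_F(z)$ be the number of conditions violated by $z$.

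**Definition 3.** A *lift* of $F$ is a gadget system with one gadget $(C,a)$ for each condition $C$ and each map $a$ from the variables of $C$ to $[q]$, such that:

1. For each selector $x$, the gadgets $(C,x|_C)$ form a contradiction $R_x$.
2. For each table $y$, the gadgets $(C,a)$ for which the values $y_{i,a_i}$ satisfy $C$ do not form a contradiction.

**Example 1.** The *plain lift* has a Boolean property $h_{i,j}$ for each $i\in[m]$ and $j\in[q]$. Gadget $(C,a)$ carries the single constraint $C$, applied to the properties $h_{i,a_i}$. The size of this lift is at most $kq^3$. $\square$

**Proposition 1.** *Suppose that a lift of $F$ has an $\varepsilon$-relaxation of semidefinite size at most $m^{d/2}-1$. Then some polynomial $p$ of degree at most $d$ satisfies*
$$\big|\,\|p(z)\|^2-(V_F(z)-\varepsilon)\big|\le\delta:=5k\,m^{-5d/4}\qquad(z\in\{0,1\}^m).\tag{5}$$

**Proof.** For a table $y$, let $s^y_{(C,a)}$ indicate that the values $y_{i,a_i}$ violate $C$. Then $s^y\in S$ and $s^y(R_x)-\varepsilon=V_F(y[x])-\varepsilon$. Apply Fact 1, and then Lemma 1 with $\mu=k$. $\square$

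## 4 Application to Specific Gadgets

We now treat Horn, equality and parity gadgets. In each case we construct a formula for which (5) is impossible when $\varepsilon=2^{-d}$. In this section, constraints may have the constants $0$ and $1$ as arguments.

### 4.1 Horn gadgets

Fix $d$, and put $W=112d^2$ and $L=2d$. Take a start node followed by $L$ *phases*. Each phase has layers numbered $0,\dots,2d$, and each layer has $W$ nodes.

Every node $a$ has a variable $X_a$, meaning that it is *active*. Suppose that $a$ is not in the final layer, and that the next layer consists of $b_1,\dots,b_W$. Then $a$ also has variables $P_{a,2},\dots,P_{a,W}$, and we write $P_{a,1}=X_a$ and $P_{a,W+1}=0$. The formula $F$ consists of
$$X_{\text{start}}=1,\qquad P_{a,j}\to X_{b_j}\vee P_{a,j+1}\quad(j\in[W]),\qquad X_a=0\quad(a\text{ in the final layer}).$$
It is unsatisfiable, because an active node forces an active node in the next layer. We have $m\ge d$ and $m,k=O(d^6)$. Complementing all variables turns the conditions into Horn clauses.

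A *state* of a phase consists of a number $t\in[W]$ and permutations $\pi_0,\dots,\pi_{2d}$ of $[W]$. It describes $t$ disjoint paths, where path $\tau$ visits node $\pi_\ell(\tau)$ of layer $\ell$. Define the *phase variables*
$$X_{\ell,a}=\sum_{\tau\le t}\mathbf 1[\pi_\ell(\tau)=a],\qquad Y_{\ell,a,b}=\sum_{\tau\le t}\mathbf 1[\pi_{\ell-1}(\tau)=a,\ \pi_\ell(\tau)=b],\qquad T_b=\mathbf 1[\pi_0(1)=b].$$

States for all $L$ phases determine an assignment to $F$, as follows. The active nodes are the start node and the nodes on the paths. Within a phase, each active node points to the next node on its path. The start node, and the ends of the paths in each phase but the last, point to the beginning of path $1$ of the next phase. Set $P_{a,j}=1$ exactly when $a$ is active and points to some $b_{j'}$ with $j'\ge j$.

Only conditions on the final layer are then violated. So $V_F=t_L$, the number of paths in the last phase.

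On these assignments, every variable of $F$ is a constant or a sum of *basic variables*. The basic variables are the $X$ and $Y$ variables of all phases, the $T$ variables of phase $1$, and the *links* $X^{(i)}_{2d,a}T^{(i+1)}_b$, where superscripts denote phases. A basic variable contributes at most one factor to each phase.

We next construct a signed measure that simulates a phase with no paths. Interpolation at squares follows Špalek [24]. Call a monomial in the phase variables *terminal* if it contains some $X_{2d,a}$.

**Lemma 2.** *There is a signed measure $\Psi$ on the states of a phase, of total mass $1$, whose negative part $\Psi^-$ has mass at most $1/8$. It satisfies $\Psi[g]=0$ for every monomial $g$ of degree at most $2d$ in the phase variables such that either*

*(a) $g$ has positive degree and no $T$ factor, or*

*(b) $g$ is terminal.*

**Proof.** Take the points $1$ and $28j^2$ for $j\in[2d]$, all of which lie in $[W]$. Lagrange interpolation gives weights $\psi$ on these points with $\sum_t\psi(t)u(t)=u(0)$ for every polynomial $u$ of degree at most $2d$. Here $\psi(1)>0$, and
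$$|\psi(28j^2)|=\frac1{28j^2-1}\prod_{i\in[2d]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac1{28j^2-1}\cdot\frac{2\,((2d)!)^2}{(2d-j)!\,(2d+j)!}\le\frac2{27j^2}.$$
These bounds sum to less than $1/8$. Let $\Psi$ weight $t$ by $\psi$, and choose the permutations independently and uniformly.

Fix $t$ and expand the sums in a monomial $g$. The expectation of a term depends only on which indices $\tau$ coincide and which equal $1$. Counting the terms of each kind shows that $E[g\mid t]$ is a polynomial in $t$ of degree at most $\deg g$. It remains to show that this polynomial vanishes at $0$.

In case (a), the index $1$ plays no special role. Each count is then $t(t-1)\cdots(t-j+1)$ for some $j\ge1$, which vanishes at $0$.

In case (b), there are fewer than $2d$ factors $Y$. So, for some $\ell\in[2d]$, no factor $Y_{\ell,a,b}$ occurs. Hence $g=g_1g_2$, where $g_1$ involves only $\pi_0,\dots,\pi_{\ell-1}$ and $g_2$ only $\pi_\ell,\dots,\pi_{2d}$. These are independent given $t$, and case (a) applies to $g_2$. $\square$

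Let $\Psi_i$ denote integration of phase $i$ against $\Psi$. Put $Z_i=\Psi_i\Psi_{i+1}\cdots\Psi_L$, and define
$$\Phi_i=Z_i+\tfrac52\,\Psi_i^-\,\Phi_{i+1},$$
where $Z_{L+1}$ and $\Phi_{L+1}$ are the identity. Both $Z_i$ and $\Phi_i$ return functions of the first $i-1$ states. Although $\Phi_i$ is signed, it is non-negative on low-degree squares.

**Lemma 3.** *For every scalar polynomial $p$ of degree at most $d$ in the basic variables, and every $i\in[L+1]$, we have $\Phi_i[p^2]\ge\frac45(Z_i[p])^2$ pointwise.*

**Proof.** Let $i\le L$, and fix the first $i-1$ states. We first show that
$$Z_i[p^2]=\Psi_i\big[(Z_{i+1}[p])^2\big].\tag{6}$$
For a polynomial $g$ of degree at most $2d$ in the basic variables, let $g^0$ result from deleting all monomials that involve a phase after $i$. Consider a deleted monomial.

- If it contains a link from phase $i$ to phase $i+1$, then $Z_{i+1}$ maps it to a multiple of a terminal monomial of phase $i$.
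- Otherwise, take the first phase after $i$ to which it contributes a factor. It has no $T$ factor there, since that would come with an $X$ factor in the preceding phase. By Lemma 2(a), $Z_{i+1}$ maps it to zero.

Thus $Z_{i+1}[g]-g^0$ is a combination of terminal monomials of degree at most $\deg g$. Since $(p^2)^0=(p^0)^2$, the difference $Z_{i+1}[p^2]-(Z_{i+1}[p])^2$ is a combination of terminal monomials of degree at most $2d$. Lemma 2(b) now gives (6).

We prove the lemma by downward induction on $i$, the case $i=L+1$ being immediate. Put $u=Z_{i+1}[p]$. By (6) and the induction hypothesis,
$$\Phi_i[p^2]\ge\Psi_i[u^2]+2\Psi_i^-[u^2]=|\Psi_i|[u^2].$$
The non-negative measure $|\Psi_i|$ has mass at most $5/4$. By Cauchy–Schwarz, the right-hand side is at least $\frac45(\Psi_i[u])^2=\frac45(Z_i[p])^2$. $\square$

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$, some system of at most $n$ gadgets, each carrying one Horn clause with at most three literals, has no $2^{-n^c}$-relaxation of semidefinite size less than $2^{n^c}$.*

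**Proof.** Suppose that (5) holds for $F$. The measure $\frac52\Psi^-$ has mass at most $5/16$. Moreover, $Z_i[t_L]=0$ for $i\le L$, because $\sum_t\psi(t)t=0$. The definition of $\Phi_1$ therefore gives
$$\Phi_1[1]\ge1,\qquad \Phi_1[V_F]\le W(5/16)^L\le W\,10^{-d}.$$
By induction, the total variation of $\Phi_1$ is at most $2(5/4)^L\le2^{d+1}$. Applying Lemma 3 to each coordinate of $p$, we obtain
$$0\le\Phi_1\big[\|p\|^2\big]\le W\,10^{-d}-\varepsilon+2^{d+1}\delta.$$
This fails for $\varepsilon=2^{-d}$ and large $d$.

By Proposition 1, every $2^{-d}$-relaxation of the plain lift has semidefinite size greater than $m^{d/2}-1\ge2^d$. The lift has size polynomial in $d$, so we may take $d=\lceil n^c\rceil$. Complementing all properties makes its clauses Horn without changing the contradictions. $\square$

The weakening in Theorem 1 is best possible, up to the value of $c$. For each clause $y\wedge z\to x$ of gadget $r$, impose
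$$1-x\le(1-y)+(1-z)+s_r,$$
with all variables in $[0,1]$. Following unit propagation through a contradiction $R'$ gives $1\le2^ns(R')$. So an LP of size $O(n)$ provides a $2^{-n}$-relaxation.

Horn unsatisfiability also has polynomial-size monotone circuits. Thus "formula" cannot be replaced by "circuit" in Fact 2, even if SDPs are allowed.

### 4.2 Equality gadgets

Here we need a polynomial analogue of the lower bound for binary search (see [4] for related bounds). Let $M=2^\kappa$. For $i\in[M]$, define $v^i\in\{0,1\}^M$ by $v^i_l=\mathbf 1[l\ge i]$.

**Lemma 4.** *Let $g_1,\dots,g_M$ be polynomials of degree at most $d$ with $\sum_i\|g_i(v)\|^2\le B$ for all $v\in\{0,1\}^M$. Then*
$$\frac1M\sum_i\|g_i(v^i)\|^2\le B\,28^d(5/6)^\kappa.$$

**Proof.** Take the complete binary tree with leaves $1,\dots,M$ from left to right. Independently mark each non-root node $0$, $1$ or $*$, with probabilities $1/8$, $1/8$ and $3/4$. Let $v_l$ be the first mark other than $*$ on the way from the root to leaf $l$, or $1$ if there is none.

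Fix $i$. With probability $(3/4)^\kappa$, all $\kappa$ non-root nodes on the path to $i$ are marked $*$. Condition on this event, and on all other marks except the marks $\xi_1,\dots,\xi_\kappa$ of their siblings. Each $v_l$ now depends on at most one $\xi_j$. So $g_i(v)$ is a sum of functions of at most $d$ of the $\xi_j$. Also, $v=v^i$ at the point $\xi^*$ where left siblings are marked $0$ and right siblings $1$.

Put $\chi_j=8\cdot\mathbf 1[\xi_j=\xi_j^*]-1$, which has mean $0$ and variance $7$. Let $H=\sum_{|I|\le d}\prod_{j\in I}\chi_j$. In expectation against a function of the coordinates in a set $I_0$ with $|I_0|\le d$, only the terms with $I\subseteq I_0$ contribute. These sum to $\prod_{j\in I_0}(1+\chi_j)$, which evaluates the function at $\xi^*$. Hence $E[Hg_i(v)]=g_i(v^i)$. Moreover,
$$E[H^2]=\sum_{a\le d}\binom\kappa a7^a\le28^d(5/4)^\kappa.$$
Apply Cauchy–Schwarz and remove the conditioning, to get
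$$\|g_i(v^i)\|^2\le28^d(5/3)^\kappa\,E\|g_i(v)\|^2.$$
Now sum over $i$ and divide by $2^\kappa$. $\square$

**Theorem 2.** *There is a constant $c>0$ such that, for all large $n$, some gadget system of size at most $n$, whose constraints have the forms $h=h'$, $h=0$ and $h=1$, has no $n^{-c}$-relaxation of semidefinite size less than $n^{c\log n}$.*

**Proof.** *The formula.* Put $J=2d+1$, $\kappa=80d$ and $M=2^\kappa$. The variables are $u_1,\dots,u_J$ and $w_0,\dots,w_{MJ}$. Each step $e\in[MJ]$ has the label $j(e)\in[J]$ congruent to $e$ modulo $J$. The conditions are
$$w_0=0,\qquad w_{MJ}=1,\qquad u_j=0\quad(j\in[J]),\qquad C_e:\ u_{j(e)}=1\text{ or }w_{e-1}=w_e.$$
This formula $F$ is unsatisfiable, and $m,k=2^{\Theta(d)}$.

*The lift.* Use properties $h_{e,a}$ and $h'_{e,a,b,l}$, where $a,b,l\in[q]$. The gadgets carry the following constraints.

- The gadgets $(w_0=0,a)$ and $(w_{MJ}=1,a)$ carry $h_{0,a}=0$ and $h_{MJ,a}=1$, respectively.
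- The gadget $(u_j=0,l)$ carries $h_{e-1,a}=h'_{e,a,b,l}$ for all $a,b$ and all $e$ with label $j$.
- The gadget for $C_e$, with indices $a,b,l$ for $w_{e-1},w_e,u_{j(e)}$, carries $h'_{e,a,b,l}=h_{e,b}$.

Each $R_x$ contains a chain of equalities from $0$ to $1$. Given a table, read $h_{e,a}$ from the row of $w_e$. Set $h'_{e,a,b,l}$ to $h_{e,b}$ if entry $l$ in the row of $u_{j(e)}$ is $1$, and to $h_{e-1,a}$ otherwise. This satisfies every gadget whose condition holds in the table. So we have a lift, of size $2^{O(d)}$.

*Some assignments.* Suppose that (5) holds, with $d$ large. Take a non-empty $U\subseteq[J]$, bits $v_1,\dots,v_{M-1}$, and $\sigma\in U^M$. Put $v_0=0$ and $v_M=1$. Let $u$ be the incidence vector of $U$, and set
$$w_{(i-1)J+l}=\begin{cases}v_{i-1}&0\le l<\sigma_i,\\ v_i&\sigma_i\le l\le J.\end{cases}$$
Call this assignment $z(U,v,\sigma)$. It violates exactly $|U|$ conditions, so $\|p\|^2\le J+1$ there.

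When $v=v^i$, only the entry $\sigma_i=j$ of $\sigma$ matters. Write $p_i(U,j)$ for the value of $p$ in that case. For fixed $i$ and $j$, it is a polynomial of degree at most $d$ in the incidence vector of $U$.

*For some $i$, the label hardly matters.* Fix $U$ and $j,j'\in U$. Let independent uniform signs $\theta_i$ choose each $\sigma_i$ from $j$ and $j'$, and define
$$g_i(v)=E\big[\theta_i\,p(z(U,v,\sigma))\big].$$
Each $g_i$ has degree at most $d$ in $v$. Bessel's inequality gives $\sum_i\|g_i(v)\|^2\le J+1$. Also, $2g_i(v^i)=p_i(U,j)-p_i(U,j')$.

Apply Lemma 4, with the last coordinate of $v$ unused, and sum over the at most $2^JJ^2$ triples $(U,j,j')$. We obtain one index $i$ such that, for all of these triples,
$$\|p_i(U,j)-p_i(U,j')\|^2\le2^{J+2}J^2(J+1)\,28^d(5/6)^{80d}\le2^{-14d}.\tag{7}$$

*Extrapolation to $U=\emptyset$.* Every polynomial $g$ of degree less than $J$ on subsets of $[J]$ satisfies
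$$g(\emptyset)=\sum_{T\ne\emptyset}(-1)^{|T|+1}g(T).\tag{8}$$
For all $U\subseteq[J]$, define
$$\tilde p(U)=\sum_{T\ne\emptyset}(-1)^{|T|+1}p_i(U\cup T,\min T).$$
This has degree at most $d$ in $U$. If $j\in U$, replacing each $\min T$ by $j$ turns the sum into $p_i(U,j)$, by (8). So (7) gives $\|\tilde p(U)-p_i(U,j)\|\le2^{J-7d}$.

Since $\delta=2^{-\Omega(d^2)}$, it follows that
$$\big|\,\|\tilde p(U)\|^2-(|U|-\varepsilon)\big|\le2^{-4d}\qquad(U\ne\emptyset).$$
The expression inside the absolute value has degree at most $2d<J$. Applying (8) to it yields
$$0\le\|\tilde p(\emptyset)\|^2\le-\varepsilon+2^{J-4d}.$$
This fails for $\varepsilon=2^{-d}$. By Proposition 1, every $2^{-d}$-relaxation of the lift has semidefinite size $2^{\Omega(d^2)}$. Finally, take $d=\Theta(\log n)$. $\square$

### 4.3 Parity gadgets

For parity, the required degree bound is already known.

**Theorem 3.** *Theorem 1 also holds with three-variable parity equations in place of Horn clauses.*

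**Proof.** Take $F$ and $\tilde E$ from Fact 3, and suppose that (5) holds. The function $e=\|p\|^2-V_F+\varepsilon$ has degree at most $2d$, and $\tilde E[e]\ge\varepsilon$. It has at most $(m+1)^{2d}$ non-zero Fourier coefficients, whose squares sum to at most $\delta^2$. Hence
$$\varepsilon\le(m+1)^d\delta=O(k\,m^{-d/4}).$$
This fails for $\varepsilon=2^{-d}$ and large $d$. Apply Proposition 1 to the plain lift. $\square$

### 4.4 The stable set problem

Take $k$ disjoint cliques in a graph. Whenever one of them has exactly one surviving node, delete the neighbours of that node. If some clique becomes empty, no stable set meets all $k$ cliques. Their union $U$ then gives the valid *propagation inequality* $x(U)\le k-1$. This is a gadget cut built from clique inequalities. Reasoning of this kind is used in exact clique solvers [23].

**Corollary 1.** *There are graphs with at most $n$ nodes for which every convex set that contains the stable set polytope and satisfies the propagation inequalities has semidefinite size $2^{n^{\Omega(1)}}$. Cliques with at most three nodes suffice.*

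**Proof.** Apply the standard reduction from satisfiability to the system of Theorem 1. Each property gives an edge joining its two literals. Each clause $r$ gives a clique $K_r$ with one node per literal, and that node is joined to the opposite literal in the corresponding property edge.

The deletion rule reproduces unit propagation, which refutes every unsatisfiable Horn formula. So the cliques of any contradiction, together with all property edges, give a propagation inequality.

Add equations making the property edges tight, and project by $s_r=1-x(K_r)$. The image satisfies all gadget cuts. It also contains each $s\in S$: choose an assignment satisfying the clauses with $s_r=0$, and one true literal in each of those cliques. The image is therefore a $1$-relaxation, and Theorem 1 applies. $\square$

## 5 Classification of Languages

We now transfer the lower bounds to arbitrary languages. Two systems with the same gadgets and the same contradictions have the same relaxations. It therefore suffices to rewrite the constraints while preserving the contradictions.

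**Theorem 4.** *Let $\Gamma$ be a language on any finite domain. If $\Gamma$ is bounded, then $\mathrm{lp}_\Gamma(n)=n^{O(1)}$. Otherwise, $\mathrm{sdp}_\Gamma(n)\ge n^{\Omega(\log n)}$.*

**Proof.** If $\Gamma$ is bounded with constant $b$, each minimal contradiction has at most $b$ gadgets. List their cuts, together with $s\ge0$.

Otherwise, we rewrite the system of Theorem 2, using the construction behind the logspace-hardness result of Larose and Tesson [20]. Regard its properties and the constants $0,1$ as nodes. For each node $h$ and each $a,b\in D$, create a property $(h,a,b)$. Identify the properties $(0,a,b)$ that share $a$, and the properties $(1,a,b)$ that share $b$. Replace each equality $h=h'$ by all constraints
$$\rho\big((h_1,a_1,b_1),\dots,(h_k,a_k,b_k)\big),\qquad\rho\in\Gamma,\quad a,b\in\rho,\quad h_1,\dots,h_k\in\{h,h'\}.$$
The size grows by a constant factor.

Suppose that a set of equalities has a Boolean solution. Giving $(h,a,b)$ the value $a$ when $h=0$, and $b$ when $h=1$, satisfies the new constraints.

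If there is no Boolean solution, the equalities contain a path from $0$ to $1$. A solution of the new constraints would give, along this path, maps as in Fact 4. That is impossible, since $\Gamma$ is not bounded. So the contradictions are unchanged. $\square$

**Theorem 5.** *Let $\Gamma$ be a Boolean language.*

1. *If $\Gamma$ is bounded, then $\mathrm{lp}_\Gamma(n)$ and $\mathrm{sdp}_\Gamma(n)$ are both at most $n^{O(1)}$.*
2. *If $\Gamma$ is implicative but not bounded, then both are $n^{\Theta(\log n)}$.*
3. *Otherwise, both are at least $2^{n^{\Omega(1)}}$.*

**Proof.** Theorem 4 gives case 1 and the lower bound in case 2.

For the upper bound in case 2, write the constraints as clauses and form the implication digraph. Two-literal clauses are unsatisfiable exactly when some literal and its negation can reach each other [1]. Clauses from the second list in Subsection 2.4 are unsatisfiable exactly when every variable of some positive clause can reach a variable with a negative unit clause. The third list is symmetric.

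The presence of a clause is a disjunction over the gadgets that carry it. By repeated squaring, reachability has monotone formulas of size $n^{O(\log n)}$. So being a contradiction is expressed by a monotone formula of that size. Its dual defines $S$, and Fact 2 applies.

In case 3, Fact 5 supplies definitions of the relations used in Theorem 1, in its complemented version, or in Theorem 3. None of these relations has a constant coordinate or two coordinates that are always equal. Equalities in the definitions can therefore be removed by substituting for auxiliary variables.

Replace each constraint of the hard system by its definition, with fresh auxiliary properties. Replace the constants by two shared properties $c_0,c_1$. Add to every gadget the constraints $\rho(c_{a_1},\dots,c_{a_k})$ for all $\rho\in\Gamma$ and $a\in\rho$. The size again grows by a constant factor, and a satisfiable set of gadgets remains satisfiable.

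Conversely, take a solution of a non-empty set of new gadgets. The map sending $a$ to the value of $c_a$ preserves every relation of $\Gamma$. It is not constant, since otherwise every set of constraints would be satisfiable and $\Gamma$ would be bounded. So it is the identity or negation. In the latter case, negate the whole solution. We then have $c_0=0$ and $c_1=1$, and hence a solution of the original gadgets. Thus the contradictions are unchanged. $\square$

The strengthened odd gadget cycle inequalities of [22] correspond to the language $\{=,\ne\}$, which falls under case 2. Here it is essential that a gadget may carry several constraints. Otherwise, the usual shortest-path formulation has polynomial size.

## 6 Conclusions

Being able to detect contradictions quickly does not make the associated cuts easy to describe. Horn gadgets already require semidefinite formulations of size $2^{n^{\Omega(1)}}$. Among Boolean languages, quasi-polynomial size is possible only in the bounded and implicative cases, and there linear programming suffices.

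Two questions remain open here. The first is whether the trichotomy extends to all finite domains, for which we have determined only the polynomial case. The second is whether some family of valid inequalities containing all Horn gadget cuts can be separated in polynomial time. By Theorem 1, such a family would define a tractable relaxation with no small semidefinite formulation.
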